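\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Cm}{\mathcal{C}_{\max}}

\begin{document}

\title{The Maximal-Error Capacity Region of the Multiple-Access Channel with an Informed and Audible Cribbing Encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the state-dependent multiple-access channel (MAC) with a cribbing encoder, Encoder~2 overhears Encoder~1 and knows an i.i.d.\ state sequence in advance. Bross and Lapidoth found the capacity region when the error probability is averaged over the messages.

Here a deterministic code must work for every message pair. We also allow a second, arbitrarily varying state, which may depend on both messages and which Encoder~2 observes causally or strictly causally. The alphabets are finite, there are no cost constraints, and Encoder~2 is assumed audible, that is, able to communicate at some positive rate. We determine the capacity region in single-letter form for strictly causal and for causal cribbing. When the i.i.d.\ state is absent, the region is governed by the worst coupling of the two inputs.

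As a consequence, if each input of a MAC is determined by the output and the other input, then feedback to one encoder gives the same zero-error capacity region as feedback to both. This settles the zero-error problem for the binary adder channel with partial feedback.
\end{abstract}

\begin{IEEEkeywords}
State-dependent MAC, cribbing encoder, maximal error, arbitrarily varying channel, zero-error capacity.
\end{IEEEkeywords}

\section{Introduction}

A cribbing encoder learns the other user's message by observing that user's channel inputs. Willems and van der Meulen \cite{wvdm} found the capacity regions of MACs with such encoders. Bross and Lapidoth \cite{bl} solved the case in which the cribbing encoder also knows an i.i.d.\ state sequence non-causally, thereby removing the assumption of a shared message from the model of Somekh-Baruch \emph{et al.}\ \cite{ssv}.

These results concern the average error probability for independent uniform messages. They give no guarantee for a particular message pair, or against interference that depends on the messages. Such guarantees are hard to obtain for MACs. Dueck \cite{dueck78} showed that with deterministic codes the maximal-error region can be smaller than the average-error region, and no single-letter description of it is known for the general MAC. Ahlswede and Cai \cite{ac} treated list codes and feedback codes for a class of deterministic MACs. Randomized encoders close the gap between the two criteria; see \cite{cai}. The capacity theorems for arbitrarily varying MACs in \cite{wb,ps} use the average error, while \cite{zhang} studies zero-error coding against an omniscient adversary without cribbing.

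This paper determines the maximal-error capacity region of the channel of \cite{bl}, with or without its i.i.d.\ state, in the presence of an additional arbitrarily varying state. The additional state is unconstrained and may be chosen with knowledge of both messages. Encoder~2 sees it causally or strictly causally; we do not treat the case in which this state too is known in advance. Apart from finite alphabets, the only assumption on the channel is that Encoder~2 can communicate at some positive rate. The excluded case contains Shannon's zero-error problem.

To our knowledge the result is new already for the stateless channel of \cite{wvdm} with strictly causal cribbing. It also answers a question about feedback. Dueck \cite{dueck85} characterized zero-error communication with feedback to both encoders for a class of MACs that includes the binary adder channel, and Florin, Ho and Jiang \cite{fhj} showed that the best symmetric rate on that channel is $0.78974$ bits. For feedback to one encoder only, Zhang, Berger and Massey \cite{zbm} constructed codes of symmetric rate $0.694$ bits. We show that on this channel one feedback link achieves the entire two-link region.

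The coding scheme uses the Block-Markov superposition of \cite{wvdm,bl} and Ahlswede's method of first confining the message to a list and then resolving the list \cite{ahl73}. Two further ideas make the bounds meet. In the direct part, Encoder~2 changes its input law in response to the joint types it has seen, by a Blackwell approachability rule \cite{blackwell} written in the queueing form of \cite{te}. In the converse, the adversary selects the codeword of Encoder~1 symbol by symbol, so that the two messages become dependent while each remains uniform. Worst-case couplings of the inputs already appear in Dueck's two-link theorem \cite{dueck85}.

Section~II defines the model and Section~III states the results. The proofs are in Section~IV, and two standard lemmas on types are in the Appendix.

\section{Channel model}

All alphabets are finite, and rates are in nats unless stated otherwise. The channel is memoryless with law $p(y|x_1,x_2,s,z)$. The sequence $S^n$ is i.i.d.\ with a strictly positive law $p_S$ on $\set S$. The sequence $z^n\in\set Z^n$ is arbitrary. Either state is removed by giving it a one-letter alphabet. Neither Encoder~1 nor the receiver is told the states.

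At time $k$, Encoder~2 knows $S^n$, $x_1^{k-1}$ and $z^{k-1}$. What it knows of the present symbols is described by a set $\set T$ of \emph{strategies} $t\colon\set X_1\times\set Z\to\set X_2$, which contains the constant maps. Encoder~2 selects $t_k\in\set T$ and sends $x_{2,k}=t_k(x_{1,k},z_k)$. If $\set T$ consists of the constants, then both $x_1$ and $z$ are observed strictly causally, and we identify $\set T$ with $\set X_2$. Taking all functions of $x_1$ gives causal cribbing. Taking all functions of $z$, or of $(x_1,z)$, gives the corresponding models with $z$ observed causally. We write
\begin{equation}
p(y|x_1,t,s,z)=p\bigl(y|x_1,t(x_1,z),s,z\bigr).\label{eq:law}
\end{equation}

A code of length $n$ with message sets $\set W_1,\set W_2$ has three deterministic parts:

1) a map $f_1\colon\set W_1\to\set X_1^n$ for Encoder~1;

2) maps
\[
f_{2,k}\colon\set W_2\times\set S^n\times\set X_1^{k-1}\times\set Z^{k-1}\to\set T,\quad 1\le k\le n,
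\]
for Encoder~2;

3) a decoder $g\colon\set Y^n\to\set W_1\times\set W_2$.

Its maximal error probability is
\[
P_{\max}=\max_{w_1,w_2,z^n}\Pr\{g(Y^n)\ne(w_1,w_2)\mid w_1,w_2,z^n\},
\]
where the probability is over $S^n$ and the channel noise. A nonnegative pair $(R_1,R_2)$ is achievable if, for every $\delta>0$ and all large $n$, some code has $|\set W_i|\ge e^{n(R_i-\delta)}$, $i=1,2$, and $P_{\max}\le\delta$. The set $\Cm$ of achievable pairs is closed, and it is convex by concatenation.

Encoder~2 is \emph{audible} if $\Cm$ contains a pair with $R_2>0$. By the positivity criterion of Kiefer and Wolfowitz \cite{kw}, it suffices that for some $x_1$ and some maps $\tau_0,\tau_1\colon\set S\to\set T$ the two sets
\[
\operatorname{conv}\Bigl\{\sum_s p_S(s)\,p(\cdot|x_1,\tau_i(s),s,z):z\in\set Z\Bigr\},\quad i=0,1,
\]
be disjoint. In particular, if $|\set Z|=1$, then Encoder~2 is audible unless the channel law ignores $x_2$. At the other extreme, $|\set X_2|=1$ gives the ordinary arbitrarily varying channel under maximal error, whose capacity problem includes Shannon's zero-error problem \cite{ahl70}.

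\section{Main results}

Given a law $Q$ of finite random variables $(V,X_1,S,U,T,Z)$, let $Y$ be generated by (\ref{eq:law}) and put
\begin{align*}
a(Q)&=I(U;X_1Y|V)-I(U;S|V),\\
d(Q)&=I(VX_1;Y).
\end{align*}
Our two theorems have the same form. Encoder~1 chooses a law $P$ of $(V,X_1)$, with $\set V$ finite and $P_V>0$. Encoder~2 chooses a \emph{policy} $\pi$. The adversary chooses $Q$ from a compact set $\set Q(P,\pi)$. The theorems specify the policies and the sets $\set Q(P,\pi)$. Define
\[
G_\lambda(P)=\sup_\pi\ \min_{Q\in\set Q(P,\pi)}\bigl[a(Q)+\lambda d(Q)\bigr].
\]
Let $\set R(P)$ be the set of nonnegative pairs satisfying
\begin{equation}
\begin{aligned}
R_1&\le H(X_1|V),\\
R_2+\lambda R_1&\le G_\lambda(P)\quad\text{for all }\lambda\in[0,1],
\end{aligned}\label{eq:region}
\end{equation}
and let $\set R$ be the closure of $\bigcup_P\set R(P)$.

The first theorem concerns channels with no i.i.d.\ state.

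\medskip
\begin{theorem}\label{th:1}
Let $|\set S|=1$ and let Encoder~2 be audible. Then $\Cm=\set R$, where $U=T$, the policies are the conditional laws $\pi(t|v)$, and $\set Q(P,\pi)$ consists of all laws of $(V,X_1,T,Z)$ with
\begin{equation}
Q_{VX_1}=P,\qquad Q_{VT}=P_V\,\pi.\label{eq:couple}
\end{equation}
Moreover, for an integer $L\ge1$ let $\set R_L$ be the region obtained under the restriction
\[
|\set V|\le(L+1)L^{|\set Y|}+2 .
\]
If $(R_1,R_2)\in\set R$, then $((R_1-\eta)^+,(R_2-\eta)^+)\in\set R_L$ with $\eta=2|\set Y|/L$.
\end{theorem}
\medskip

Thus the adversary controls both the state and the dependence between the inputs. In the setting of Theorem~\ref{th:1},
\begin{equation}
\begin{aligned}
a&=H(T|V)-H(T|VX_1Y),\\
a+d&=H(VX_1)+H(T|V)-H(VX_1T|Y).
\end{aligned}\label{eq:ident}
\end{equation}
Since $a+\lambda d=(1-\lambda)a+\lambda(a+d)$ and conditional entropy is concave, the minimization over $Q$ is a convex program.

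In (\ref{eq:region}) the policy may depend on $\lambda$. Using one policy for all $\lambda$ would give the more familiar union of pentagons
\begin{equation}
\begin{gathered}
R_1\le H(X_1|V),\qquad R_2\le\min_Q a(Q),\\
R_1+R_2\le\min_Q\,[a(Q)+d(Q)].
\end{gathered}\label{eq:pent}
\end{equation}
That union is in general too small.

\medskip
\begin{proposition}\label{pr:adapt}
There is a channel satisfying the assumptions of Theorem~\ref{th:1} for which $\Cm$ is strictly larger than the closed convex hull of the regions (\ref{eq:pent}) over all $(P,\pi)$.
\end{proposition}
\medskip

The second theorem covers every nondegenerate i.i.d.\ state. The adversary can then no longer couple the inputs.

\medskip
\begin{theorem}\label{th:2}
Let $|\set S|\ge2$ and let Encoder~2 be audible. Then $\Cm=\set R$, where the policies are the conditional laws $\pi(u,t|v,s)$ with $\set U$ finite, and $\set Q(P,\pi)$ consists of the laws
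\begin{equation}
P(v,x_1)\,p_S(s)\,\pi(u,t|v,s)\,q(z|v,x_1)\label{eq:prod}
\end{equation}
with $q$ an arbitrary conditional law.
\end{theorem}
\medskip

Treating the channel noise as the arbitrary state yields zero-error results. Feedback below is noiseless with unit delay, and codes have fixed length.

\medskip
\begin{corollary}\label{co:zero}
Consider a MAC $p(y|x_1,x_2)$ without states.

(a) Let Encoder~2 crib strictly causally and receive feedback, and let Encoder~1 have neither. Suppose that $p(\cdot|x_1,x_2)$ and $p(\cdot|x_1,x_2')$ have disjoint supports for some $x_1,x_2,x_2'$. Then the zero-error capacity region is $\set R$ with $U=T=X_2$ and $S$ constant, the minimum being over all laws of $(V,X_1,X_2,Y)$ that satisfy (\ref{eq:couple}) and $p(Y|X_1,X_2)>0$ almost surely.

(b) Suppose that each input is determined by the output and the other input. Then, without cribbing, the zero-error capacity region with feedback to Encoder~2 alone equals that with feedback to both encoders.
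\end{corollary}
\medskip

For the binary adder channel $Y=X_1+X_2\in\{0,1,2\}$ with feedback to both encoders, the largest symmetric zero-error rate is \cite{fhj}
\begin{equation}
h_2\Bigl(\frac12-\frac1{2\log_2(2+\sqrt3)}\Bigr)\approx0.78974\text{ bits},\label{eq:adder}
\end{equation}
where $h_2$ is the binary entropy function. By part (b), this is also the answer with feedback to one encoder.

Finally, we compare the two error criteria in the models of \cite{wvdm,bl}.

\medskip
\begin{corollary}\label{co:avg}
Let $|\set Z|=1$. The maximal-error and average-error regions coincide if $|\set S|\ge2$, for either kind of cribbing. They also coincide if $|\set S|=1$ and the cribbing is causal. If $|\set S|=1$ and the cribbing is strictly causal, they can differ.
\end{corollary}
\medskip

In particular, an i.i.d.\ state that has no effect on the channel law can enlarge $\Cm$.

\section{Proofs}

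Boldface letters denote sequences of length $m$, and $\hat I$ denotes mutual information under their joint type. Distances between laws are $\ell_1$ distances.

\subsection{Proof of the achievability part in Theorem~\ref{th:1}}\label{sec:ach}

We keep $S$ and $U$ in the notation so that the argument can be reused for Theorem~\ref{th:2}. For now $S$ is constant and $U=T$.

Fix $P$ and $(R_1,R_2)\in\set R(P)$. Since $\Cm$ is closed, we may assume that $R_1<H(X_1|V)$ or $R_1=0$. Fix $\epsilon>0$. For each policy, $\min_Q[a+\lambda d]$ is continuous in $\lambda$, because $0\le d\le\ln|\set Y|$. By compactness of $[0,1]$ there are a finite set $\Pi$ of policies and a map $\lambda\mapsto\pi[\lambda]\in\Pi$ such that
\begin{equation}
a(Q)+\lambda d(Q)\ge R_2+\lambda R_1-\epsilon\label{eq:policy}
\end{equation}
for all $\lambda\in[0,1]$ and $Q\in\set Q(P,\pi[\lambda])$. Put
\[
\rho(\pi)=I(U;S|V)+\epsilon,
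\]
which has the same value for all $Q\in\set Q(P,\pi)$.

\subsubsection{Coding Scheme}
There are $B$ blocks of length $m$, followed by a short final phase. Let $n=mB$. The number $B$ is fixed below, and then $m\to\infty$. The message of Encoder~1 is $w_1=(i_1,\dots,i_B)$, where each $i_b$ takes $M=\lceil e^{mR_1}\rceil$ values. We call $i^{b-1}$ its \emph{prefix} in block $b$. Encoder~2 conveys an index $\omega\in\Omega$. Here $\omega=w_2$ and $|\Omega|=\lceil e^{nR_2}\rceil$, but the analysis uses only
\begin{equation}
|\Omega|\le e^{n(R_2+\epsilon)}.\label{eq:omega}
\end{equation}

\emph{Codebook of Encoder~1:} Take joint types $P_m\to P$. Independently for every $b$ and every prefix $i^{b-1}$, draw $\bs v(i^{b-1})$ uniformly from the type class of the $V$-marginal of $P_m$. Then draw an ordered list of $M$ distinct sequences $\bs x_1(i^{b-1},i)$ uniformly from those having joint type $P_m$ with $\bs v(i^{b-1})$. The assumption on $R_1$ makes this possible for large $m$.

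\emph{Codebook of Encoder~2:} Given the first codebook, draw a \emph{bin} $\set B(\omega,i^{b-1},\pi)$ independently for every index, prefix and $\pi\in\Pi$. For Theorem~\ref{th:1} a bin is a single sequence. It is uniform among the sequences having a prescribed joint type with $\bs v(i^{b-1})$, and these types converge to $P_V\pi$. The list bound below needs only the following property.

\begin{itemize}
\item[(B)] A bin has a fixed number, at most $e^{m\rho(\pi)}$, of entries in $\set U^m$. Its law depends on the first codebook only through $\bs v(i^{b-1})$. The law of each entry is invariant under the coordinate permutations that fix $\bs v(i^{b-1})$.
\end{itemize}

\emph{Encoding:} In block $b$, Encoder~1 sends $\bs x_1(i^b)$. The $M$ sequences attached to a prefix are distinct, so Encoder~2 knows $i^{b-1}$ exactly when block $b$ begins.

Encoder~2 keeps two numbers $A_b,C_b\ge0$, with $A_0=C_0=0$. In block $b$ it uses
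\[
\lambda_b=\frac{C_{b-1}}{A_{b-1}+C_{b-1}},\qquad\pi_b=\pi[\lambda_b],
\]
where $0/0=0$. Its strategies are the symbols of the sequence in $\set B(\omega,i^{b-1},\pi_b)$. After the block it knows the joint type $\hat Q_b$ of $(\bs v,\bs x_1,\bs s,\bs u,\bs t,\bs z)$. By a fixed rule it selects a law $Q_b\in\set Q(P,\pi_b)$ nearest to $\hat Q_b$, and computes
\begin{align*}
\alpha_b&=\epsilon\lfloor a(Q_b)/\epsilon\rfloor-2\epsilon,\\
\beta_b&=\epsilon\lfloor d(Q_b)/\epsilon\rfloor-\epsilon,\\
\mu_b&=R_2-\alpha_b-6\epsilon,\\
\nu_b&=R_1+R_2-\alpha_b-\beta_b-6\epsilon.
\end{align*}
It then updates
\[
A_b=(A_{b-1}+\mu_b)^+,\qquad C_b=(C_{b-1}+\nu_b)^+.
\]
These numbers record the accumulated shortfalls in the rate of Encoder~2 and in the sum rate.

The values $\alpha_b,\beta_b$ lie in a finite set $\set G$, and $|\mu_b|,|\nu_b|\le\kappa$, where $\set G$ and $\kappa$ depend on neither $m$ nor $B$. Fix $B$ so that
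\begin{equation}
\epsilon B\ge\max\{\kappa\sqrt{2B},\,R_1+R_2\}.\label{eq:B}
\end{equation}
A \emph{profile} is a sequence $\xi=(\pi_b,\alpha_b,\beta_b)_{b=1}^B\in(\Pi\times\set G^2)^B$. It is \emph{balanced} if, for every interval $\set I$ of blocks,
\begin{equation}
\begin{aligned}
\sum_{b\in\set I}(R_2-\alpha_b)&\le7\epsilon B,\\
\sum_{b\in\set I}(R_1+R_2-\alpha_b-\beta_b)&\le7\epsilon B.
\end{aligned}\label{eq:bal}
\end{equation}

\emph{List decoding:} Write $y^n=(\bs y_1,\dots,\bs y_B)$. Let $\set L(y^n,\xi)$ consist of the pairs $(i^B,\omega)$ such that, for every $b$,
\begin{equation}
\hat I\bigl(\bs v(i^{b-1}),\bs x_1(i^b);\bs y_b\bigr)\ge\beta_b\label{eq:test1}
\end{equation}
and some $\bs u\in\set B(\omega,i^{b-1},\pi_b)$ satisfies
\begin{equation}
\hat I\bigl(\bs u;\bs x_1(i^b),\bs y_b\,\big|\,\bs v(i^{b-1})\bigr)\ge\alpha_b+\rho(\pi_b).\label{eq:test2}
\end{equation}
The receiver forms the union $\set L(y^n)$ of these lists over all balanced profiles. In the final phase, described below, Encoder~2 identifies the correct member of $\set L(y^n)$.

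\subsubsection{Bounding the Probability of Error}

\begin{lemma}\label{le:bal}
For all messages and state sequences, the profile computed by Encoder~2 is balanced.
\end{lemma}

\begin{IEEEproof}
We have $\alpha_b\ge a(Q_b)-3\epsilon$ and $\beta_b\ge d(Q_b)-2\epsilon$. Hence (\ref{eq:policy}) gives $(1-\lambda_b)\mu_b+\lambda_b\nu_b\le0$, and so $A_{b-1}\mu_b+C_{b-1}\nu_b\le0$. It follows that
\[
A_b^2+C_b^2\le A_{b-1}^2+C_{b-1}^2+2\kappa^2 .
\]
Thus $A_b,C_b\le\kappa\sqrt{2B}\le\epsilon B$ for all $b$. Since $\mu_b\le A_b-A_{b-1}$ and $\nu_b\le C_b-C_{b-1}$, their sums over any interval are at most $\epsilon B$. This implies (\ref{eq:bal}).
\end{IEEEproof}

\begin{lemma}\label{le:list}
Assume (\ref{eq:omega}) and (B). With probability tending to one over the codebooks, $|\set L(y^n)|\le e^{17\epsilon n}$ for every $y^n$.
\end{lemma}

\begin{IEEEproof}
Fix $y^n$ and a balanced profile $\xi$, and let $N=|\set L(y^n,\xi)|$. We bound $\mathrm E[N^D]$ for $D=n^2$.

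Fix fewer than $D$ pairs $(i^B,\omega)$, called \emph{old}. Condition on all sequences of the first codebook attached to their prefixes, and on their bins. This determines whether the old pairs are in the list. For a further pair $(i^B,\omega)$, let $j\in\{0,\dots,B\}$ be the length of the longest initial segment that $i^B$ shares with an old pair, with $j=0$ if there is none. At most $DM^{B-j}$ sequences $i^B$ have a given $j$.

For $b\ge j+2$, the prefix $i^{b-1}$ belongs to no old pair. The sequences and bins attached to these prefixes are unaffected by the conditioning and are independent across blocks. Let $\gamma\ge1$ be a polynomial in $m$ large enough for both of the following uses of Lemma~\ref{le:pack} (Appendix). In such a block, (\ref{eq:test1}) has probability at most $\gamma e^{-m\beta_b}$. Given $(\bs v,\bs x_1)$, property (B) and a union bound over the bin show that (\ref{eq:test2}) has probability at most $\gamma e^{-m\alpha_b}$.

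If $\omega$ occurs in no old pair, its bins in blocks $b\le j$ are also conditionally independent and have their original laws. Each such block contributes another factor $\gamma e^{-m\alpha_b}$. We ignore block $j+1$.

We have $M\le2e^{mR_1}$. For a given $j$, the conditional expected number of listed pairs whose index $\omega$ is new is therefore at most $D(2\gamma^2)^Be^{mE}$, where
\begin{align*}
E={}&\epsilon B+\sum_{b\le j}(R_2-\alpha_b)+(R_1+R_2)\\
&+\sum_{b\ge j+2}(R_1+R_2-\alpha_b-\beta_b).
\end{align*}
By (\ref{eq:B}) and (\ref{eq:bal}), $E\le16\epsilon B$. There are at most $D$ old indices, so the corresponding bound for them is $D^2(2\gamma^2)^Be^{mE'}$, where
\[
E'=R_1+\sum_{b\ge j+2}(R_1-\alpha_b-\beta_b)\le8\epsilon B.
\]
Summing over $j$, the conditional expectation of $N$ is at most
\[
\Gamma=2(B+1)D^2(2\gamma^2)^Be^{16\epsilon n}.
\]

Expand $N^D$ as a sum over $D$-tuples of pairs and apply this bound to one coordinate at a time. The result is $\mathrm E[N^D]\le\Gamma^D$, so $\Pr\{N\ge e\Gamma\}\le e^{-n^2}$ by Markov's inequality. There are $|\set Y|^n$ output sequences, the number of profiles does not depend on $m$, and $\Gamma e^{-16\epsilon n}$ is polynomial in $m$. A union bound completes the proof.
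\end{IEEEproof}

Fix codebooks with this property.

\emph{The true pair is listed:} Choose $\eta_0>0$ so that the two mutual informations in (\ref{eq:test1}) and (\ref{eq:test2}) change by at most $\epsilon$ when the joint law moves by at most $2\eta_0$. Suppose that
\begin{equation}
\|\hat Q_b-Q_b\|\le\eta_0,\qquad b=1,\dots,B.\label{eq:close}
\end{equation}
Given the messages and states, all inputs are fixed and the outputs are independent. By Chebyshev's inequality, with probability tending to one uniformly in the inputs, the joint type of each block, output included, is within $\eta_0$ of the extension of $\hat Q_b$ by (\ref{eq:law}). The left sides of (\ref{eq:test1}) and (\ref{eq:test2}) are then at least
\[
d(Q_b)-\epsilon\quad\text{and}\quad a(Q_b)+\rho(\pi_b)-2\epsilon,
\]
respectively. Both tests are passed, and Lemma~\ref{le:bal} places the true pair in $\set L(Y^n)$.

For Theorem~\ref{th:1}, condition (\ref{eq:close}) holds for all messages and all $z^n$ once $m$ is large. Indeed, the $(V,X_1)$- and $(V,T)$-marginals of $\hat Q_b$ are prescribed types converging to $P$ and $P_V\pi_b$. For a fixed policy $\pi$, every limit point of such laws lies in $\set Q(P,\pi)$. Compactness gives the claim.

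\emph{Resolving the list:} There are at most $2^{Kn}$ pairs $(i^B,\omega)$, for some integer constant $K$. Take a field $\mathbb F$ of characteristic two with $e^{18\epsilon n}\le|\mathbb F|\le2e^{18\epsilon n}$. Assign to the pairs distinct polynomials over $\mathbb F$ of degree less than $Kn$. For each $y^n$, the fraction of points of $\mathbb F$ at which the true polynomial agrees with that of another member of $\set L(y^n)$ is at most $Kne^{-\epsilon n}$.

After block $B$, Encoder~2 knows the true pair and all inputs and states so far. It therefore knows the conditional law of $Y^n$. By averaging, it can select a point at which such an agreement has conditional probability at most $Kne^{-\epsilon n}$. It sends this point and the value of the true polynomial there. For large $m$ this message takes at most $|\mathbb F|^2\le e^{37\epsilon n}$ values.

Since Encoder~2 is audible, there is an $r>0$, independent of $\epsilon$, such that this message can be delivered in $\lceil37\epsilon n/r\rceil$ further channel uses with vanishing maximal error, while Encoder~1 sends a fixed word. The message is independent of the i.i.d.\ states and the noise of this phase. The receiver outputs the member of $\set L(Y^n)$ whose polynomial has the announced value.

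Thus $P_{\max}\to0$, and the rates tend to $R_i/(1+37\epsilon/r)$. Consecutive code lengths have ratio tending to one, so padding covers all large lengths. Letting $\epsilon\to0$ proves $\set R\subseteq\Cm$.

\subsection{Proof of the converse in Theorem~\ref{th:1}}\label{sec:conv}

Take a code with $P_{\max}\le\delta<1/2$ and put $r_i=\frac1n\ln|\set W_i|$. The map $f_1$ is injective, since two messages with the same codeword induce the same output law. Let $V_k=X_1^{k-1}$, and let $P_k$ be the law of $(V_k,X_{1,k})$ for a uniformly chosen codeword. With $J$ uniform on $\{1,\dots,n\}$ and independent of the codeword, let $\bar P$ be the law of
\[
(V,X_1)=\bigl((J,V_J),X_{1,J}\bigr).
\]
Under $\bar P$, the chain rule gives
\begin{equation}
r_1=H(X_1|V).\label{eq:r1}
\end{equation}

Fix $\lambda\in[0,1]$; note that $\bar P$ does not depend on it. We construct a law for $(W_1,W_2,Z^n)$. Draw $W_2$ uniformly. Suppose that $(X_1^{k-1},Z^{k-1})$ has been generated, and that $V_k$ has the marginal law prescribed by $P_k$. The code determines $T_k$ from $(W_2,X_1^{k-1},Z^{k-1})$. Let $\pi_k$ be the conditional law of $T_k$ given $V_k$ in this construction. Choose
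\begin{equation}
Q_k\in\arg\min_{Q\in\set Q(P_k,\pi_k)}[a(Q)+\lambda d(Q)],\label{eq:Qk}
\end{equation}
and, using fresh randomness, draw
\[
(X_{1,k},Z_k)\sim Q_k(\cdot,\cdot\,|V_k,T_k).
\]
By (\ref{eq:couple}), the tuple $(V_k,X_{1,k},T_k,Z_k)$ has law $Q_k$, and $(V_k,X_{1,k})$ has law $P_k$. The induction therefore continues.

At the end $X_1^n$ is a uniform codeword, and we set $W_1=f_1^{-1}(X_1^n)$. The messages may be dependent, but each is uniform. No output was used in the construction. Hence, when $Y^n$ is generated by the channel, the error probability is at most $\delta$.

Write $O_k=(X_{1,k},Y_k)$. Fano's inequality, applied to each message, gives
\begin{align}
&n(1-\delta)(r_2+\lambda r_1)-2\ln2\nonumber\\
&\quad\le I(W_2;O^n)+\lambda I(X_1^n;Y^n)\nonumber\\
&\quad=(1-\lambda)H(O^n)+\lambda H(X_1^n)+\lambda H(Y^n)\nonumber\\
&\qquad-H(O^n|W_2)\nonumber\\
&\quad\le\sum_k\bigl[(1-\lambda)H(O_k|V_k)+\lambda H(X_{1,k}|V_k)\nonumber\\
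&\qquad\qquad+\lambda H(Y_k)\bigr]-H(O^n|W_2)\nonumber\\
&\quad=\sum_k\bigl[H(O_k|V_k)+\lambda d(Q_k)\bigr]-H(O^n|W_2).\label{eq:fano}
\end{align}
The tuple $(W_2,O^{k-1},Z^{k-1})$ determines $(V_k,T_k)$, and the conditional law of $O_k$ given this tuple depends only on $(V_k,T_k)$. Therefore
\[
H(O^n|W_2)\ge\sum_kH(O_k|V_kT_k),
\]
and (\ref{eq:fano}) is at most $\sum_k[a(Q_k)+\lambda d(Q_k)]$.

It remains to merge the time instants. Let $\bar\pi$ be the policy that uses $\pi_k$ when $J=k$. For any $Q\in\set Q(\bar P,\bar\pi)$, its conditional law $Q^{(k)}$ given $J=k$ belongs to $\set Q(P_k,\pi_k)$. Also,
\[
a(Q)=\frac1n\sum_ka(Q^{(k)}),\qquad d(Q)\ge\frac1n\sum_kd(Q^{(k)}),
\]
the difference in the second relation being $I(J;Y)$. By (\ref{eq:Qk}),
\begin{equation}
\frac1n\sum_k[a(Q_k)+\lambda d(Q_k)]\le\min_{\set Q(\bar P,\bar\pi)}[a+\lambda d].\label{eq:merge}
\end{equation}
Consequently, for every $\lambda\in[0,1]$,
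\begin{equation}
(1-\delta)(r_2+\lambda r_1)-\frac{2\ln2}n\le G_\lambda(\bar P).\label{eq:final}
\end{equation}

Let $(R_1,R_2)\in\Cm$ with $R_2>0$. For small $\delta$ and large $n$, (\ref{eq:r1}) and (\ref{eq:final}) put the nonnegative pair
\[
\bigl((1-\delta)r_1,\ (1-\delta)r_2-2n^{-1}\ln2\bigr)
\]
in $\set R(\bar P)$. Since $\set R$ is closed and remains valid when rates are decreased, $(R_1,R_2)\in\set R$. By audibility and convexity, every point of $\Cm$ is a limit of points with $R_2>0$. Hence $\Cm\subseteq\set R$.

\subsection{Bound on the alphabet size in Theorem~\ref{th:1}}

Let $\set N$ be the set of laws on $\set Y$ proportional to a vector in $\{1,\dots,L\}^{\set Y}$. For any law $Q_Y$, the member proportional to $\max\{1,\lceil LQ_Y(y)\rceil\}$ is at least $Q_Y(y)L/(L+|\set Y|)$ at every $y$. Thus
\begin{equation}
0\le\min_{\psi\in\set N}\mathrm E[-\ln\psi(Y)]-H(Y)\le|\set Y|/L.\label{eq:net}
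\end{equation}

Fix $P$. For each $\lambda\in\{0,1/L,\dots,1\}$ choose a policy $\pi_\lambda$ within $1/L$ of the supremum defining $G_\lambda(P)$. Let $\phi_{\lambda,\psi}(v)$ be the minimum of
\[
I(T;X_1Y)-\lambda H(Y|X_1)+\lambda\mathrm E[-\ln\psi(Y)]
\]
over the laws of $(X_1,T,Z)$ with marginals $P(\cdot|v)$ and $\pi_\lambda(\cdot|v)$. The constraints (\ref{eq:couple}) separate over $v$. Hence, for every $P'$ obtained from $P$ by changing only the weights $P_V$, (\ref{eq:net}) gives
\[
0\le\min_{\psi\in\set N}\sum_vP'_V(v)\phi_{\lambda,\psi}(v)-\min_{\set Q(P',\pi_\lambda)}[a+\lambda d]\le\frac{|\set Y|}L.
\]

By Carath\'eodory's theorem, some such $P'$ uses at most $(L+1)L^{|\set Y|}+2$ values of $v$ and preserves $H(X_1|V)$ and the averages of all the functions $\phi_{\lambda,\psi}$. At the grid points,
\[
G_\lambda(P')\ge G_\lambda(P)-(1+|\set Y|)/L.
\]
As a function of $\lambda$, $G_\lambda$ is nondecreasing and has Lipschitz constant $\ln|\set Y|\le|\set Y|-1$. So $G_\lambda(P')\ge G_\lambda(P)-\eta$ on all of $[0,1]$.

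Let $(R_1,R_2)\in\set R(P)$. If $R_2\ge\eta$, the reduced pair clearly lies in $\set R(P')$. If $R_2<\eta$, it does so because $a,d\ge0$ imply
\[
\lambda(R_1-\eta)^+\le\lambda G_1(P')\le G_\lambda(P').
\]
Taking closures completes the proof of Theorem~\ref{th:1}.

\subsection{Proof of Theorem~\ref{th:2}}

\emph{Achievability:} We add Gel'fand--Pinsker binning \cite{gp} to the scheme of Section~\ref{sec:ach}. A few state symbols serve as a seed, in the manner of the elimination technique \cite{ahl78}; see also \cite{cai}.

We may assume that, under each $\pi\in\Pi$, the strategy $T$ is a function of $(V,S,U)$. To arrange this, append to $U$ an independent finite random variable that generates $T$ from $(V,S,U)$. For every $q$, this preserves $d$ and $I(U;S|V)$ and does not decrease $a$. As $\Pi$ is finite, we may use one alphabet $\set U$ for all its members.

Precede the $B$ blocks by $\ell=\lceil\sqrt n\rceil$ idle channel uses, and let $\sigma\in\set S^\ell$ be their states. Put $\omega=(w_2,\sigma)$, so that (\ref{eq:omega}) holds for large $m$. Each bin now has $\lfloor e^{m\rho(\pi)}\rfloor$ independent entries, drawn memorylessly given $\bs v$ from
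\[
\pi(u|v)=\sum_{s,t}p_S(s)\pi(u,t|v,s).
\]
Encoder~2 selects the first entry whose joint type with $(\bs v,\bs s)$ is nearest to the law of $(V,S,U)$. It obtains $\bs t$ from $(\bs v,\bs s,\bs u)$ symbol by symbol. The rest of the scheme is unchanged. Property (B) holds, so Lemmas~\ref{le:bal} and~\ref{le:list} apply. It remains to find codebooks for which (\ref{eq:close}) holds with probability tending to one, uniformly in $(w_1,w_2,z^n)$.

Fix the first codebook, $(w_1,w_2,z^n)$ and $\sigma$. In each block, $(\bs v,\bs x_1,\bs z)$ is then fixed. Let $\hat Q_{b,\pi}$ be the type that would result if policy $\pi$ were used in block $b$. Consider its distribution over the bin and the states of that block.

By Lemma~\ref{le:cover}, the type of $(\bs v,\bs s,\bs u)$ converges in probability to its target. The law of the selected pair $(\bs s,\bs u)$ is invariant under permutations fixing $\bs v$. Lemma~\ref{le:pack} therefore shows that $\hat I(\bs s,\bs u;\bs x_1,\bs z|\bs v)\to0$ in probability. By Pinsker's inequality, the distance from $\hat Q_{b,\pi}$ to the law (\ref{eq:prod}), with $q$ the conditional type of $\bs z$, tends to zero in probability. All these estimates are uniform in the fixed sequences.

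For given codebooks, let $e_\sigma$ be the probability, over the states of the $B$ blocks, that some $\hat Q_{b,\pi}$ with $b\le B$ and $\pi\in\Pi$ is farther than $\eta_0$ from $\set Q(P,\pi)$. Over the choice of the bins, the variables $e_\sigma\in[0,1]$ are independent for different seeds, and their means are at most some $\theta_m\to0$. Let $p_*=\max_sp_S(s)<1$. Since $\sum_\sigma\Pr(\sigma)^2\le p_*^\ell$, Hoeffding's inequality gives
\[
\Pr\Bigl\{\sum_\sigma\Pr(\sigma)e_\sigma>\theta_m+\frac1n\Bigr\}\le\exp\bigl(-2n^{-2}p_*^{-\ell}\bigr).
\]
This decays faster than any exponential in $n$, so we may take a union bound over $(w_1,w_2,z^n)$. Codebooks thus exist that satisfy Lemma~\ref{le:list} and for which (\ref{eq:close}) fails with probability at most $\theta_m+1/n$ for every $(w_1,w_2,z^n)$. The argument concludes as in Section~\ref{sec:ach}.

\emph{Converse:} Keep $V_k$, $P_k$, $\bar P$ and $O_k$ from Section~\ref{sec:conv}. As in \cite{bl}, let
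\[
U_k=(W_2,Y^{k-1},S_{k+1}^n).
\]
Draw a uniform $W_2$ and, independently, $S^n$. At step $k$ draw $(X_{1,k},Z_k)$ from $P_k(x_1|V_k)q_k(z|V_k,x_1)$, using fresh randomness. Then $(W_1,Z^n)$ is independent of $(W_2,S^n)$ and of the noise, so the error probability is at most $P_{\max}$. Also, $V_k$ is independent of $S_k$.

The conditional law $\pi_k$ of $(U_k,T_k)$ given $(V_k,S_k)$ is determined by $q_1,\dots,q_{k-1}$. The law $Q_k$ of the time-$k$ variables has the form (\ref{eq:prod}). We can therefore choose the $q_k$ successively so that (\ref{eq:Qk}) holds.

Inequality (\ref{eq:fano}) remains valid. The difference between $H(O^kS_{k+1}^n|W_2)$ and $H(O^{k-1}S_k^n|W_2)$ equals $H(O_k|V_kU_k)-H(S_k|V_kU_k)$. Summing over $k$ and using $H(S^n|W_2)=\sum_kH(S_k|V_k)$ yields
\[
H(O^n|W_2)=\sum_k\bigl[H(O_k|V_kU_k)+I(U_k;S_k|V_k)\bigr].
\]
Thus (\ref{eq:fano}) equals $\sum_k[a(Q_k)+\lambda d(Q_k)]$. The merging step (\ref{eq:merge}) and the limiting argument of Section~\ref{sec:conv} apply without change.

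\subsection{Proof of Proposition~\ref{pr:adapt}}

In this example information is measured in bits. Let $x_1$ be a string of $40$ bits, let $x_2$ consist of a mode in $\{\mathsf A,\mathsf B,\mathsf C\}$ and $12$ data bits, and let $\set Z=\{1,2\}$ and $\set T=\set X_2$. The output consists of the mode and the following.
\begin{itemize}
\item Mode $\mathsf A$: the state $z$, together with $x_1$ if $z=1$ and with the $12$ data bits if $z=2$.
\item Mode $\mathsf B$: the first $8$ data bits.
\item Mode $\mathsf C$: the first $20$ bits of $x_1$.
\end{itemize}
Encoder~2 is clearly audible.

Take $V$ constant and $X_1$ uniform, and consider policies with a fixed mode and uniform data. Mode $\mathsf B$ gives $a\ge8$, and mode $\mathsf C$ gives $d=20$. In mode $\mathsf A$, with $\theta=Q(Z=1)$, the identities (\ref{eq:ident}) give
\[
a\ge12(1-\theta),\qquad a+d\ge12(1-\theta)+40\theta.
\]
Hence
\[
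G_\lambda\ge\max\{8,\ \min\{12,40\lambda\},\ 20\lambda\}\ge6+10\lambda,
\]
where the three terms serve on $[0,0.2]$, $[0.2,0.6]$ and $[0.6,1]$, respectively. So $(10,6)\in\Cm$.

Now take any $(P,\pi)$, and let $p_{\mathsf B}$ be the probability of mode $\mathsf B$. Let the inputs be conditionally independent given $V$. The choice $Z=1$ gives
\[
a\le H(Y|X_1)\le\log_23+8p_{\mathsf B},
\]
and the choice $Z=2$ gives
\[
a+d\le H(Y)\le\log_23+20-12p_{\mathsf B}.
\]
Every pair in (\ref{eq:pent}) thus satisfies $R_1+\frac52R_2\le20+\frac52\log_23<24$. For $(10,6)$ the left side is $25$.

\subsection{Proofs of the corollaries}

\emph{Corollary~\ref{co:zero}(a):} Define a deterministic channel with $\set Z=\set Y$. Its output is $z$ if $p(z|x_1,x_2)>0$, and otherwise is a fixed element of the support of $p(\cdot|x_1,x_2)$. For this channel $P_{\max}<1$ means zero error.

A zero-error code for the given MAC works on the new channel, since Encoder~2 can compute the past outputs. Conversely, a code for the new channel works on the given MAC when Encoder~2 uses $y^{k-1}$ as $z^{k-1}$. The two disjoint supports make Encoder~2 audible. Finally, the laws in Theorem~\ref{th:1} induce exactly the stated laws of $(V,X_1,X_2,Y)$.

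\emph{Corollary~\ref{co:zero}(b):} If $|\set X_2|=1$, the output determines $X_1$ and the claim is trivial. Otherwise the support condition in (a) holds. Feedback lets Encoder~2 recover the past inputs of Encoder~1, so the region with one link is the region $\set R$ of (a). We show that a second link cannot improve on it. This is essentially the converse of \cite{dueck85}, which we derive in the form needed here.

Take a zero-error code with two feedback links and rates $r_1,r_2$. For a history $v=(x_1^{k-1},x_2^{k-1},y^{k-1})$, let $\set W_i(v)$ be the set of messages with which Encoder~$i$ produces $x_i^{k-1}$ in response to these outputs. Let $p_{i,k}(x|v)$ be the fraction of them whose next symbol is $x$.

Generate a random history step by step. Given the law of $V_k$, choose the law $Q_k$ of $(V_k,X_{1,k},X_{2,k},Y_k)$ to minimize $a+d$, subject to the conditional marginals $p_{1,k},p_{2,k}$ and to $p(Y_k|X_{1,k},X_{2,k})>0$. The sets $\set W_i(V_k)$ stay nonempty.

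Every pair in $\set W_1(V_{n+1})\times\set W_2(V_{n+1})$ can produce $Y^n$. As the code makes no errors, both sets are singletons and $Y^n$ determines the history. Therefore $\prod_kp_{i,k}(X_{i,k}|V_k)=1/|\set W_i|$, and
\begin{align*}
nr_i&=\sum_kH(X_{i,k}|V_k),\\
\sum_kH(X_{1,k}X_{2,k}Y_k|V_k)&=H(Y^n)\le\sum_kH(Y_k).
\end{align*}
By (\ref{eq:ident}),
\[
a+d=H(X_1|V)+H(X_2|V)+H(Y)-H(X_1X_2Y|V),
\]
so $n(r_1+r_2)\le\sum_k[a(Q_k)+d(Q_k)]$.

Merge the time instants as in (\ref{eq:merge}), with $\lambda=1$. We obtain $r_1=H(X_1|V)$ and $r_1+r_2\le a(Q)+d(Q)$ for every $Q\in\set Q(\bar P,\bar\pi)$. Since $(X_1,Y)$ determines $X_2$, every such $Q$ also has $a(Q)=H(X_2|V)=r_2$. Hence $(r_1,r_2)\in\set R(\bar P)$.

\emph{Corollary~\ref{co:avg}:} The maximal-error region is always contained in the average-error region. If Encoder~2 is not audible, the channel is a single-user memoryless channel and the regions agree. Assume therefore that it is audible.

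Let $|\set S|\ge2$. By \cite[Theorems 1 and 2]{bl}, the average-error region is the union of the pentagons
\begin{gather*}
R_1\le H(X_1|V),\quad R_2\le I(U;Y|VX_1)-I(U;S|V),\\
R_1+R_2\le I(VUX_1;Y)-I(U;S|V).
\end{gather*}
The input laws are $P\,p_S\,p_{UX_2|VS}$ for strictly causal cribbing and $P\,p_S\,p_{U|VS}\,p_{X_2|VUSX_1}$ for causal cribbing. Both arise from (\ref{eq:prod}); in the second case, draw the values $T(x_1)$ independently given $(V,U,S)$. Since $I(U;X_1|V)=0$, the last two bounds are $a$ and $a+d$. Each pentagon thus lies in $\set R(P)$, and Theorem~\ref{th:2} applies.

Let $|\set S|=1$ with causal cribbing. By \cite[Situation 3]{wvdm}, the average-error region is the union, over all laws of $(X_1,X_2)$, of the pentagons
\begin{gather*}
R_1\le H(X_1),\quad R_2\le I(X_2;Y|X_1),\\
R_1+R_2\le I(X_1X_2;Y).
\end{gather*}
Take $V$ constant, and fix $P$ and $\lambda$. Let $p^*(x_2|x_1)$ maximize
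\[
F=(1-\lambda)I(X_2;Y|X_1)+\lambda I(X_1X_2;Y),
\]
with maximum $F^*$. It suffices to show that $G_\lambda(P)\ge F^*$. Put
\begin{align*}
\iota(x_1,x_2)={}&(1-\lambda)D\bigl(p(\cdot|x_1,x_2)\,\|\,p^*_{Y|X_1=x_1}\bigr)\\
&+\lambda D\bigl(p(\cdot|x_1,x_2)\,\|\,p^*_Y\bigr).
\end{align*}
On the support of $Pp^*$, the derivative of $F$ with respect to $p^*(x_2|x_1)$ is $P(x_1)[\iota(x_1,x_2)-1]$. By optimality, $\iota$ depends there only on $x_1$.

Choose $\pi(t)=\prod_{x_1}p^*(t(x_1)|x_1)$. Under any $Q\in\set Q(P,\pi)$, the pair $(X_1,T(X_1))$ lies in that support, so $\mathrm E_Q[\iota]=F^*$. Consequently,
\begin{align*}
a(Q)+\lambda d(Q)={}&F^*+I(T;X_1)-\lambda D(Q_Y\|p^*_Y)\\
&-(1-\lambda)D(Q_{X_1Y}\|p^*_{X_1Y}).
\end{align*}
By data processing, each divergence is at most $D(Q_{X_1T}\|P\times\pi)=I(T;X_1)$. Hence $G_\lambda(P)\ge F^*$.

Finally, consider the binary adder channel with strictly causal cribbing. Here cribbing is equivalent to feedback to Encoder~2, and $P_{\max}<1$ means zero error. The largest symmetric rate in $\Cm$ is therefore (\ref{eq:adder}). The average-error region \cite[Situation 2]{wvdm} is given by $R_i\le H(X_i|V)$ and $R_1+R_2\le H(Y)$, with the inputs conditionally independent given $V$. Its largest symmetric rate is $0.79113$ bits \cite{willems84}, which is larger.

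\appendix[Two Lemmas on Types]

\begin{lemma}\label{le:pack}
Let $\bs v\in\set V^m$ and $\bs c\in\set C^m$ be fixed. Let $\bs A\in\set A^m$ have a law that is invariant under the coordinate permutations fixing $\bs v$. Then, for every real $\alpha$,
\[
\Pr\{\hat I(\bs A;\bs c|\bs v)\ge\alpha\}\le(m+1)^{2|\set V||\set A||\set C|}e^{-m\alpha}.
\]
\end{lemma}

\begin{IEEEproof}
We use the standard bounds on type classes \cite[Ch.~2]{ck}. Given its joint type with $\bs v$, the sequence $\bs A$ is uniform on a set of size at least $(m+1)^{-|\set V||\set A|}e^{mH(A|V)}$. At most $e^{mH(A|VC)}$ members of that set have a specified joint type with $(\bs v,\bs c)$, the entropies being those of the type. Sum over the at most $(m+1)^{|\set V||\set A||\set C|}$ types with $I(A;C|V)\ge\alpha$.
\end{IEEEproof}

The second lemma is the covering lemma \cite[Lemma 3.3]{egk}, in the form used above.

\begin{lemma}\label{le:cover}
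Let $(V,S,U)$ have law $P_Vp_S\pi_{U|VS}$ with $P_V>0$, and let $\rho>I(U;S|V)$. Let the type of $\bs v$ converge to $P_V$, and let $\bs S$ be i.i.d.\ with law $p_S$. Independently of $\bs S$, draw $\lfloor e^{m\rho}\rfloor$ independent sequences from $\prod_k\pi_{U|V}(u_k|v_k)$. Then the least distance, over these sequences $\bs u$, between the type of $(\bs v,\bs S,\bs u)$ and the law of $(V,S,U)$ tends to zero in probability.
\end{lemma}

\begin{thebibliography}{99}

\bibitem{wvdm} F. M. J. Willems and E. C. van der Meulen, ``The discrete memoryless multiple-access channel with cribbing encoders,'' \emph{IEEE Trans. Inform. Theory}, vol. 31, no. 3, pp. 313--327, 1985.

\bibitem{bl} S. I. Bross and A. Lapidoth, ``The state-dependent multiple-access channel with states available at a cribbing encoder,'' arXiv:1007.3896, 2010.

\bibitem{ssv} A. Somekh-Baruch, S. Shamai (Shitz) and S. Verd\'u, ``Cooperative multiple-access encoding with states available at one transmitter,'' \emph{IEEE Trans. Inform. Theory}, vol. 54, no. 10, pp. 4448--4469, 2008.

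\bibitem{dueck78} G. Dueck, ``Maximal error capacity regions are smaller than average error capacity regions for multi-user channels,'' \emph{Probl. Control Inform. Theory}, vol. 7, pp. 11--19, 1978.

\bibitem{ac} R. Ahlswede and N. Cai, ``Seminoisy deterministic multiple-access channels: Coding theorems for list codes and codes with feedback,'' \emph{IEEE Trans. Inform. Theory}, vol. 48, no. 8, 2002.

\bibitem{cai} N. Cai, ``The maximum error probability criterion, random encoder, and feedback, in multiple input channels,'' \emph{Entropy}, vol. 16, no. 3, pp. 1211--1242, 2014.

\bibitem{wb} M. Wiese and H. Boche, ``The arbitrarily varying multiple-access channel with conferencing encoders,'' arXiv:1105.0319, 2011.

\bibitem{ps} U. Pereg and Y. Steinberg, ``The capacity region of the arbitrarily varying MAC: With and without constraints,'' arXiv:1901.00939, 2019.

\bibitem{zhang} Y. Zhang, ``Zero-error communication over adversarial MACs,'' arXiv:2101.12426, 2021.

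\bibitem{dueck85} G. Dueck, ``The zero error feedback capacity region of a certain class of multiple-access channels,'' \emph{Probl. Control Inform. Theory}, vol. 14, pp. 89--103, 1985.

\bibitem{fhj} S. H. Florin, M. H. Ho and Z. Jiang, ``On the binary adder channel with complete feedback, with an application to quantitative group testing,'' \emph{IEEE Trans. Inform. Theory}, vol. 68, no. 5, 2022.

\bibitem{zbm} Z. Zhang, T. Berger and J. L. Massey, ``Some families of zero-error block codes for the two-user binary adder channel with feedback,'' \emph{IEEE Trans. Inform. Theory}, vol. 33, no. 5, pp. 613--619, 1987.

\bibitem{ahl73} R. Ahlswede, ``Channels with arbitrarily varying channel probability functions in the presence of noiseless feedback,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 25, pp. 239--252, 1973.

\bibitem{blackwell} D. Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol. 6, pp. 1--8, 1956.

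\bibitem{te} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Automat. Control}, vol. 37, no. 12, pp. 1936--1948, 1992.

\bibitem{kw} J. Kiefer and J. Wolfowitz, ``Channels with arbitrarily varying channel probability functions,'' \emph{Inform. Control}, vol. 5, pp. 44--54, 1962.

\bibitem{ahl70} R. Ahlswede, ``A note on the existence of the weak capacity for channels with arbitrarily varying channel probability functions and its relation to Shannon's zero error capacity,'' \emph{Ann. Math. Statist.}, vol. 41, pp. 1027--1033, 1970.

\bibitem{gp} S. I. Gel'fand and M. S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inform. Theory}, vol. 9, pp. 19--31, 1980.

\bibitem{ahl78} R. Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 44, pp. 159--175, 1978.

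\bibitem{willems84} F. M. J. Willems, ``On multiple access channels with feedback,'' \emph{IEEE Trans. Inform. Theory}, vol. 30, no. 6, pp. 842--845, 1984.

\bibitem{ck} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.

\bibitem{egk} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\end{thebibliography}
\end{document}
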